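# When Causal Models Are the Fastest to Adapt

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an unknown intervention changes one mechanism of a structural causal model. Bengio et al. (2019) conjectured that the model with the true graph is the fastest to adapt by stochastic gradient descent (SGD). Le Priol et al. (2021) studied two variables through a proxy for speed and found counterexamples.

We prove the conjecture after a reparametrization that uses no causal knowledge. Each mechanism is normalized by its Fisher information, and its displacement is multiplied by a trainable scalar gate initialized near zero. For arbitrary graphs and regular convex mechanisms, we compute the limiting learning curve of SGD. On every intervention, hard or soft, small or large, no other graph has a lower curve than the causal one. For categorical and normal variables, one generic intervention per variable identifies the graph.

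We also analyze SGD without gates under small interventions. No smooth parametrization or step-size schedule makes the causal model sometimes faster and never slower. With optimally meta-learned preconditioners, however, it is the fastest on average, for every distribution of interventions. Among models of the same family on $n$ variables, its advantage is then at most a factor $n$ in samples, and this is sharp.

## 1 INTRODUCTION

An agent whose environment has just changed must repair its model from few observations. A structural causal model writes the data distribution as a product of mechanisms, one per variable, and an intervention replaces one of them. An agent that uses the causal factorization has one factor to repair. With another factorization, it generally has several.

Bengio et al. (2019) conjectured that the causal agent therefore adapts faster, and proposed adaptation speed as a score for learning the graph. Le Priol et al. (2021) examined this conjecture for a cause and an effect. An upper bound on the error of SGD led them to measure speed by the squared distance between the parameters before and after the intervention. For variables with $K$ values, this proxy favors the causal model by a factor $K$ when the cause is intervened on. When the effect is intervened on, the anticausal model can win, both in the proxy and in experiments.

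Upper bounds cannot show that one model is slower than another. Nor does a counterexample for one parametrization tell us whether the principle itself is at fault. This leaves a question:

*Is there a gradient-based learner for which the causal model adapts fastest, whatever the graph and whatever the intervention?*

**Contributions.** We answer yes, and we determine what remains true for ordinary SGD.

- We introduce gated mechanisms and compute their learning curves in the limit of small gates and small steps. The causal model is the fastest on every intervention (Theorem 1), including the counterexamples above. For small interventions, the separation occurs at the usual parametric sample size (Corollary 1).
- We characterize ties. Adaptation speed identifies the graph without known targets and without faithfulness (Proposition 1).
- For small interventions, we show that no smooth reparametrization without gates achieves this (Theorem 2).
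- In the same regime, we show that the conjecture holds on average when each model tunes its own preconditioners, and we find the largest possible advantage (Theorem 3).

## 2 RELATED WORK

The evidence for fast adaptation beyond two variables is mostly empirical (Ke et al., 2019; Scherrer et al., 2022). Lin et al. (2023) extend the distance proxy to models with a sensitive attribute, and again find cases that favor the anticausal model. Schwabe et al. (2025) show that such scores can be swayed by the entropies of the marginals and by how often each variable is targeted. We know of no earlier result that compares the learning curves of SGD for all graphs and all interventions.

Changes in distribution have long been used to orient edges (Tian and Pearl, 2001). Ghassami et al. (2018) and Perry et al. (2022) identify the graph by counting the mechanisms that change. Guo et al. (2023) use the independence of these changes. Our identification argument rests on the same asymmetry as the counting methods. The new point is that SGD on the log-likelihood turns it into a difference in speed, with no test and no penalty.

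Multiplicative parametrizations with small initialization are known to learn in stages (Saxe et al., 2014; Pesme and Flammarion, 2023; Berthier and Pillaud-Vivien, 2026). The construction closest to ours is that of Li et al. (2023), who attach a scalar to each group of weights to obtain group sparsity in least squares. We borrow this idea, and the approximate balance between layers from Du et al. (2018). Normalizing by the Fisher information comes from the natural gradient (Amari, 1998). The orthogonality of the scores of different mechanisms is standard in semiparametric statistics (Tsiatis, 2006).

Preconditioners are meta-learned in practice (Park and Oliva, 2019). Our analysis of them uses the classical diffusion approximation and Kalman gain of adaptive filtering (Benveniste et al., 1990).

## 3 BACKGROUND

We extend the setting of Le Priol et al. (2021) to $n$ variables.

**Reference and Transfer Distributions.** The vector $X=(X_1,\dots,X_n)$ has a known positive density $p$ on a product space. This density factorizes along the causal directed acyclic graph (DAG) $G$. An *intervention on $i$* replaces $p(x_i\mid x_{\mathrm{pa}_G(i)})$ by another conditional density. It gives a transfer distribution $p^*$, with $0<\mathrm{KL}(p^*\|p)<\infty$. It is *hard* if the new conditional ignores the parents. The learner knows neither $i$ nor the new conditional.

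**Models.** A model is a DAG $H$ with one parametric mechanism $p_{\theta_j}(x_j\mid x_{\mathrm{pa}_H(j)})$ per variable. Its initial parameters $\theta^{(0)}$ reproduce $p$. Every ordering of the variables is allowed, since $H$ may be complete. We name models after their graphs, so the causal model is $G$.

Let $F_j$ be the Fisher information of mechanism $j$ under $p$, assumed invertible. We use the coordinates
$$\theta_j=\theta_j^{(0)}+F_j^{-1/2}w_j$$
and write $p^H_w$ for the joint distribution. These coordinates depend only on $p$ and $H$.

**Adaptation.** At each step the learner receives one fresh sample from $p^*$ and computes
$$\hat g_j=\nabla_{w_j}\log p_{\theta_j}(X_j\mid X_{\mathrm{pa}_H(j)}).$$
Let $L_j(w_j)$ be the expected negative log-likelihood of mechanism $j$ under $p^*$, shifted to have infimum $0$. Define
$$D_j^H=L_j(0),\qquad \lambda_j^H=\|\nabla L_j(0)\|.$$
Thus $D_j^H$ is what mechanism $j$ can gain by adapting, and
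$$\mathrm{KL}(p^*\|p^H_w)=\mathrm{KL}(p^*\|p)-\sum_j\big(D_j^H-L_j(w_j)\big).\tag{1}$$

**Tangent Spaces.** At $w_j=0$, the coordinates of $\hat g_j$ are orthonormal functions in $L^2(p)$. Their span is the tangent space $\mathcal T_j^H$, with orthogonal projector $\Pi_j^H$. Through this basis we view $w_j$ and $\hat g_j$ as elements of $\mathcal T_j^H$. We write $\mathcal T^H=\sum_j\mathcal T_j^H$ and
$$Q_if=\mathbb E_p[f\mid X_i,X_{\mathrm{pa}_G(i)}]-\mathbb E_p[f\mid X_{\mathrm{pa}_G(i)}].$$

**Distribution Families.** The main theorem uses three assumptions.

- **(A1) Regularity.** Log-likelihoods are $C^1$ in the parameters, and each $L_j$ is convex. Within some fixed distance of the set $\{L_j\le L_j(0)\}$, the gradient $\nabla L_j$ is Lipschitz, and $\hat g_j$ has mean $-\nabla L_j$ and bounded second moment. On that set, $\nabla L_j\to0$ implies $L_j\to0$.
- **(A2) Realizability.** $\inf_w\mathrm{KL}(p^*\|p_w^G)=0$.
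- **(A3) Fair comparison.** $Q_i\mathcal T^H\subseteq\mathcal T_i^G$.

Assumption (A1) holds for conditional exponential families whose loss has compact sublevel sets inside its open domain, under the usual moment conditions. Assumption (A3) prevents a competitor from winning through richer mechanisms. It holds whenever $\mathcal T^H\subseteq\mathcal T^G$ (Appendix A), and in particular when both models parametrize the same family.

The results on small interventions use the usual Fisher expansion, for each ordered pair of models under comparison, equal or not.

- **(A4) Local smoothness.** Draw the data from $p^G_{w^*}$. Near $(w^*,w)=(0,0)$, the function $\mathrm{KL}(p^G_{w^*}\|p^H_w)$ is $C^3$ and equals $\frac12\|w^*-w\|^2$ up to third-order terms. The stochastic gradient $\hat g(w)$ is unbiased. It has bounded third moments and a continuous second-moment matrix, and $\mathbb E\|\hat g(w)-\hat g(0)\|^2=O(\|w\|^2)$.

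All four assumptions hold for categorical and for linear normal variables, whatever the graph $H$ (Appendices D and E).

## 4 AN OPTIMIZATION PERSPECTIVE

We first show that the causal model concentrates the whole initial gradient in one mechanism. We then choose a parametrization whose speed is governed by the size of this gradient.

### 4.1 Gradients after Intervention

Define the *direction* of the intervention as the unique $h\in\mathcal T_i^G$ such that $\langle h,f\rangle_{L^2(p)}=\mathbb E_{p^*}f$ for all $f\in\mathcal T_i^G$. Let $\lambda=\|h\|$.

**Lemma 1.** *The spaces $\mathcal T_1^H,\dots,\mathcal T_n^H$ are mutually orthogonal. Under (A1) and (A3), $\lambda_j^H=\|\Pi_j^Hh\|$. Hence*
$$\sum_j(\lambda_j^H)^2\le\lambda^2.\tag{2}$$
*In the causal model, $\lambda_i^G=\lambda$ and $\lambda_k^G=0$ for $k\ne i$.*

The proof is in Appendix A. The vanishing of the other causal gradients is Proposition 1 of Bengio et al. (2019).

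### 4.2 Gated Mechanisms

Write $w_j=a_ju_j$, where $a_j$ is a scalar *gate*. Initialize $a_j=\alpha>0$ and $u_j=0$, so that the model still starts exactly at $p$. SGD on the log-likelihood with step size $\gamma$ is
$$(a_j,u_j)\leftarrow\big(a_j+\gamma\,u_j\cdot\hat g_j,\;\;u_j+\gamma\,a_j\hat g_j\big).\tag{3}$$
All mechanisms of all models use the same $\alpha$ and $\gamma$. Let $p_t^H$ be the model after seeing the samples $X^{(0)},\dots,X^{(t-1)}$.

While $w_j$ is small, the mean update is nearly linear and the gate grows like $\alpha e^{\gamma\lambda_j^Ht}$. The mechanism therefore waits for about $\log(1/\alpha)/(\gamma\lambda_j^H)$ samples, and then converges in a much shorter time. By (2), no mechanism waits less than the causal one.

**Theorem 1 (The causal model is the fastest).** *Consider any intervention and any model $H$, with (A1)–(A3) holding for $G$ and $H$. Let $\alpha\to0$ and $\gamma\log^3(1/\alpha)\to0$. Fix $s>0$ with $s\lambda_j^H\ne1$ for all $j$, and let $T=\lfloor s\gamma^{-1}\log(1/\alpha)\rfloor$. Then, in probability,*
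$$\mathrm{KL}(p^*\|p_T^H)\longrightarrow \ell_H(s):=\mathrm{KL}(p^*\|p)-\sum_{j:\ s\lambda_j^H>1}D_j^H,\tag{4}$$
$$\frac1T\sum_{t<T}\log\frac{p^*(X^{(t)})}{p_t^H(X^{(t)})}\longrightarrow\frac1s\int_0^s\ell_H.\tag{5}$$
*The limiting curves satisfy the following.*

1. *The causal curve drops from $\mathrm{KL}(p^*\|p)$ to $0$ at $s=1/\lambda$, and $\ell_G\le\ell_H$ everywhere.*
2. *Unless $h$ lies in a single space $\mathcal T_j^H$, there is a nonempty open interval on which $\ell_G=0$ and $\ell_H=\mathrm{KL}(p^*\|p)$.*
3. *If $m\ge1$ mechanisms of $H$ have $D_j^H>0$, the last drop of $\ell_H$ occurs at some $s\ge\sqrt m/\lambda$.*

The proof is in Appendix B. In case 2, the causal model finishes adapting before the other model starts. The left side of (5) is the online regret that Bengio et al. (2019) use as a score. In case 2, its limit strictly favors the causal model at every horizon $s>1/\lambda$.

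Small gates delay learning, so one may suspect that the separation needs an inefficient learner. For small interventions it does not.

**Corollary 1 (Separation at the parametric rate).** *Assume (A1)–(A4), and let $d$ be the largest dimension of a mechanism in $G$ or $H$. For $\varepsilon,\delta,c\in(0,1)$, there is a constant $C'=C'(n,\varepsilon,\delta,c)$ with the following property. Consider any sufficiently small intervention within the causal family such that $\max_j\lambda_j^H\le c\lambda$. There are common values of $\alpha$ and $\gamma$, and a time*
$$T\le C'\,d/\mathrm{KL}(p^*\|p),$$
*such that, with probability at least $1-\delta$,*
$$\mathrm{KL}(p^*\|p_T^G)\le\varepsilon\,\mathrm{KL}(p^*\|p)\quad\text{and}\quad\mathrm{KL}(p^*\|p_T^H)\ge(1-\varepsilon)\,\mathrm{KL}(p^*\|p).$$

Here $\alpha$ and $\gamma$ depend on the intervention only through its size $\lambda$. For comparison, maximum likelihood on a $d$-dimensional mechanism has asymptotic risk $d/(2T)$. It needs the same order of samples to improve on $p$.

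### 4.3 Identifying the Graph

Call a direction $h\in\mathcal T_i^G$ *revealing* if $\mathbb E_p[h\mid X_i]\ne0$ and $h$ depends on every parent of $i$.

**Proposition 1.** *If $h\in\mathcal T_i^G$ is revealing and $h\in\mathcal T_j^H$, then $j=i$ and $\mathrm{pa}_G(i)\subseteq\mathrm{pa}_H(i)$.*

Suppose that each variable with parents receives one revealing intervention. By Theorem 1, any graph that misses or reverses an edge of $G$ is strictly slower on at least one of them. Therefore *$G$ is the unique sparsest graph that is fastest on all of them.* The frequencies of the targets play no role. In the categorical and normal families, almost every direction is revealing.

## 5 ADAPTATION WITHOUT GATES

We now consider ordinary SGD under (A4), without assuming convexity. Let $p^*=p^G_{\sigma h}$ with $h\in\mathcal T^G$ and $\sigma\to0$. Such a shift takes order $\sigma^{-2}$ samples to detect. Model $H$ starts at $w=0$ and runs
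$$w^{(t+1)}=w^{(t)}+\sigma^2\,\Gamma(\sigma^2t)\,\hat g^{(t)}.\tag{6}$$

The *schedule* $\Gamma$ is any continuous matrix-valued function with one block per mechanism. Plain SGD in the original parameters corresponds to blocks proportional to $F_j$. Hence (6) covers every smooth parametrization with invertible Fisher information.

We show in Appendix C that, after $\lfloor s/\sigma^2\rfloor$ samples, $\sigma^{-2}\mathrm{KL}(p^*\|p_w^H)$ converges in law. The mean of the limit is the *risk* $R_H(h,s)$.

### 5.1 Counterexamples Are Unavoidable

A learner does not know which graph is causal. A valid criterion should favor $G$ on interventions on the mechanisms of $G$, and favor $H$ on those of $H$.

**Theorem 2.** *Let $\mathcal T^G=\mathcal T^H$, and fix $s$ and a schedule for each model. Suppose that $R_G\le R_H$ on the unit vectors of every $\mathcal T_k^G$, and that $R_H\le R_G$ on the unit vectors of every $\mathcal T_j^H$. Then all these inequalities are equalities.*

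Thus, if the correct model ever wins on such an intervention, the wrong model wins on another. The failure observed by Le Priol et al. (2021) is not specific to logits.

### 5.2 Meta-Learned Step Sizes

Let $h=\sum_kh_k$ be random, with $h_k\in\mathcal T_k^G$ and finite second moment $\Sigma=\mathbb E[h\otimes h]$. Assume that
$$\mathbb E[h_k\otimes h_l]=0\quad\text{for }k\ne l.\tag{7}$$
This holds for every distribution over single-mechanism interventions. It also holds when all mechanisms receive independent centered changes.

Each model may tune its own schedule to this distribution. Its best average risk is $R_H^*(s)=\inf_\Gamma\mathbb E\,R_H(h,s)$.

**Theorem 3.** *Under (7), for every model $H$ and every $s>0$,*
$$R_H^*(s)\ \ge\ R_G^*(s)=\tfrac12\operatorname{tr}\big[\Sigma(\mathrm{Id}+s\Sigma)^{-1}\big].$$
*Equality holds if and only if $\Sigma=\sum_j\Pi_j^H\Sigma\,\Pi_j^H$. The inequality remains true if the schedule of $H$ may couple different mechanisms. If $\mathcal T^G\subseteq\mathcal T^H$, then*
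$$R_G^*(s)\le R_H^*(s)\le R_G^*(s/n).\tag{8}$$

The equality condition is linear in $\Sigma$. If $H$ lacks an edge of $G$ into $i$, Proposition 1 shows that the condition fails for $\Sigma=h\otimes h$ with $h\in\mathcal T_i^G$ revealing. When revealing directions exist, $H$ is therefore strictly slower at all horizons, for almost every $\Sigma$ allowed by (7).

## 6 CATEGORICAL VARIABLES

Let each variable take $K\ge2$ values, and let each mechanism be a table of mean-zero logits. The new conditional may have zeros, so deterministic interventions are included.

### 6.1 Speed after Intervention

**Proposition 2.** *For categorical models, $h=p^*/p-1$ and $\lambda^2=\chi^2(p^*\|p)$. With $P=\mathrm{pa}_H(j)$,*
$$(\lambda_j^H)^2=\chi^2\big(p^*_{P\cup\{j\}}\,\|\,p_{P\cup\{j\}}\big)-\chi^2\big(p^*_P\,\|\,p_P\big).$$
*The curves $\ell_H$ and $\ell_G$ coincide if and only if $p^*$ can also be obtained by changing a single mechanism of $H$.*

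The only ties are thus the cases in which $H$ explains the shift as an intervention too. If the reference mechanism of $i$ depends on each parent, then every hard intervention $q>0$ with $q\ne p_i$ is revealing.

### 6.2 Cause and Effect

Take the causal graph $X\to Y$ with $X$ and $Y$ dependent, and compare it with $Y\to X$.

**Intervention on the cause.** The anticausal mechanisms have rates $\lambda_Y^2=\chi^2(p_Y^*\|p_Y)$ and $\lambda_{X|Y}^2=\lambda^2-\lambda_Y^2$. The second is positive, because $h$ is a nonconstant function of $x$. The first is positive whenever the marginal of $Y$ changes.

**Intervention on the effect.** Let $p^*(x,y)=p(x)q(y)$ with $q>0$ and $q\neq p_Y$. Then
$$\lambda_Y^2=\chi^2(q\|p_Y),\qquad\lambda_{X|Y}^2=\sum_yq(y)^2\Big(\sum_x\frac{p(x)}{p(y\mid x)}-\frac1{p(y)}\Big).$$
Both are positive, the second by Jensen's inequality.

These conditions hold almost surely under the dense and sparse Dirichlet priors of Le Priol et al. (2021). With gates, the anticausal model then needs at least $\sqrt2$ times as many samples in the limit, for either target. This reverses their counterexample.

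Without gates and after tuning, (8) bounds the causal advantage on small interventions by a factor $2$ in samples, whatever $K$.

## 7 MULTIVARIATE NORMAL VARIABLES

Let each $X_j$ be a normal vector whose conditional mean is affine in its parents and whose conditional covariance is constant and nondegenerate. We use the Cholesky parameters of Le Priol et al. (2021). An intervention replaces a mechanism by another of this form.

**Proposition 3.** *Suppose that every parent of $i$ has a nonzero coefficient matrix. Then every hard intervention that changes the marginal law of $X_i$ is revealing.*

**The factor $n$ is attained.** Consider a centered scalar chain $X_1\to\dots\to X_n$. Each variable is the previous one plus independent noise, with $\operatorname{Var}X_j=n/(n-j+1)$. Let $H$ be the reversed chain. Shift the mean of the root, so that $h=X_1$ and $\Sigma=h\otimes h$.

We have $\|\mathbb E_p[X_1\mid X_j]\|^2=(n-j+1)/n$. By the Markov property, $\Pi_j^Hh=\mathbb E_p[X_1\mid X_j]-\mathbb E_p[X_1\mid X_{j+1}]$, where the last term is $0$ for $j=n$. Hence $\|\Pi_j^Hh\|^2=1/n$ for every $j$. Formula (16) in Appendix C gives
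$$R_G^*(s)=\frac1{2(1+s)},\qquad R_H^*(s)=\frac1{2(1+s/n)}.$$
The two graphs are Markov equivalent, and the wrong one needs exactly $n$ times as many samples.

## Conclusion

A graph splits the gradient created by an intervention into orthogonal pieces, and the causal graph keeps it in one piece. Gates turn this into faster adaptation on every intervention. Meta-learned preconditioners turn it into faster adaptation on average.

Our results are theoretical and have limits. They assume that the reference distribution is known. Theorem 1 is asymptotic and compares models with a common step size and gate initialization. It also needs a single target, since a change in two causal mechanisms can be a change in one anticausal mechanism. Theorems 2 and 3 concern small shifts. It remains open whether networks trained from a small initialization show the same preference without explicit Fisher normalization.

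## A GEOMETRY OF INTERVENTIONS

**Proof of Lemma 1.** Let $\mathcal H_j^H$ be the space of square-integrable functions of $(X_j,X_{\mathrm{pa}_H(j)})$ with zero mean given $X_{\mathrm{pa}_H(j)}$. It contains $\mathcal T_j^H$.

Let $j$ precede $k$ in a topological order of $H$. An element of $\mathcal H_j^H$ is a function of the predecessors of $k$. By the Markov property, an element of $\mathcal H_k^H$ has zero mean given these predecessors. The two spaces are therefore orthogonal.

The operator $Q_i$ is the orthogonal projector onto $\mathcal H_i^G$. It fixes $\mathcal T_i^G$ and annihilates $\mathcal T_k^G$ for $k\ne i$. So (A3) holds whenever $\mathcal T^H\subseteq\mathcal T^G$, and in particular for $H=G$.

Let $f\in L^2(p)\cap L^1(p^*)$ be centered under $p$. The ratio $p^*/p$ is a function of $(X_i,X_{\mathrm{pa}_G(i)})$, so
$$\mathbb E_{p^*}f=\mathbb E_{p^*}\mathbb E_p[f\mid X_i,X_{\mathrm{pa}_G(i)}].$$
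The parents have the same law under $p$ and $p^*$, so $\mathbb E_{p^*}\mathbb E_p[f\mid X_{\mathrm{pa}_G(i)}]=0$. Thus, whenever $Q_if\in\mathcal T_i^G$,
$$\mathbb E_{p^*}f=\mathbb E_{p^*}Q_if=\langle h,Q_if\rangle=\langle h,f\rangle.\tag{9}$$
Apply (9) to the orthonormal basis of $\mathcal T_j^H$. This gives $-\nabla L_j(0)=\Pi_j^Hh$, and (2) is Bessel's inequality. The last claim follows from $h\in\mathcal T_i^G$. ∎

**Proof of Proposition 1.** We say that $h$ depends on $x_k$ if it is not almost surely a function of the other variables.

First, $h$ depends on $x_i$. Otherwise, by positivity of $p$, it would be a function of $X_{\mathrm{pa}_G(i)}$ alone. It would then equal its conditional mean, which is zero.

So $h$ depends on $i$ and on all its parents. Since $h\in\mathcal T_j^H$, we get
$$\{i\}\cup\mathrm{pa}_G(i)\subseteq\{j\}\cup\mathrm{pa}_H(j).$$
If $i\in\mathrm{pa}_H(j)$, then $\mathbb E_p[h\mid X_{\mathrm{pa}_H(j)}]=0$ implies $\mathbb E_p[h\mid X_i]=0$, a contradiction. Hence $i=j$, and the inclusion of the parents follows. ∎

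## B GATED OPTIMIZATION

We prove a finite-sample result for one mechanism, and then deduce Theorem 1 and Corollary 1.

### B.1 One Mechanism

Let $L\ge0$ be a convex loss, and let $g=-\nabla L$. Run (3) with $w_t=a_tu_t$. In this subsection, $\lambda,\beta>0$ and $B\ge\lambda$ are parameters, and $U$ is the set of points within distance $\lambda/\beta$ of $\{L\le L(0)\}$. Consider two hypotheses.

- **(H1)** $\|g(0)\|\le\lambda$. On $U$, the function $g$ is defined and $\beta$-Lipschitz, and $\hat g$ has mean $g$ and second moment at most $B^2$.
- **(H2)** $\|g(0)\|=\lambda$ and $L(0)\le\kappa\lambda^2/\beta$. Moreover, $\|g(w)\|\ge\lambda/\kappa$ whenever $\varepsilon L(0)\le L(w)\le L(0)$.

**Lemma 2.** *For $\kappa\ge1$ and $\varepsilon,\delta\in(0,1)$, there is $C=C(\kappa,\varepsilon,\delta)\ge2$ with the following property. Suppose that*
$$\Lambda:=\tfrac12\log\frac{\lambda}{\beta\alpha^2}\ge C,\qquad S\ge1,\qquad\gamma\le\frac{\lambda}{CB^2S^3}.$$
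*With probability at least $1-\delta$, the following hold for all $t$ with $\gamma\lambda t\le S$.*

*(a) Under (H1), if $\gamma\lambda t\le\Lambda-C$, then $\|w_t\|\le\lambda/\beta$ and $|L(w_t)-L(0)|\le\varepsilon\lambda^2/\beta$.*

*(b) Under (H1) and (H2), $w_t\in U$, $\|w_t\|\le3\kappa S\lambda/\beta$ and $L(w_t)\le L(0)+\varepsilon\lambda^2/\beta$. If also $\gamma\lambda t\ge\Lambda+C$, then $L(w_t)\le2\varepsilon L(0)$.*

**Proof.** Divide $(a,u)$ by $\sqrt{\lambda/\beta}$, $L$ by $\lambda^2/\beta$, and $\hat g$ and $B$ by $\lambda$. Multiply $\gamma$ by $\lambda$. This preserves (3), so we may assume $\lambda=\beta=1$ and $\alpha=e^{-\Lambda}$.

Set $b=3/\sqrt\delta$, and define $r>0$ by $b^3r^2=\varepsilon/100$. Let
$$\eta=\gamma B^2S^3\le1/C,\qquad N=\lfloor S/\gamma\rfloor,\qquad\rho=1+\gamma.$$
Every requirement on $C$ below depends only on $\kappa,\varepsilon,\delta$. We first require $e^{-C}\le r/100$.

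Let $t_1$ be the largest $t\le N$ with $\alpha\rho^t\le r$. For $t\le N$ we have $e^{\gamma t-1}\le\rho^t\le e^{\gamma t}$. Hence $\gamma t_1\le\Lambda+1$, and every $t\le N$ with $\gamma t\le\Lambda-C$ satisfies $t\le t_1$. Also,
$$\gamma\sum_{t<t_1}\alpha^2\rho^{2t}\le r^2/2.\tag{10}$$

Write $z=(a,u)$ and $J(v)z=(v\cdot u,\,av)$. The matrix $J(v)$ is symmetric, is linear in $v$, and has norm $\|v\|$. The update is $z_{t+1}=z_t+\gamma J(\hat g_t)z_t$. Note that $\|w\|\le\|z\|^2/2$.

*Step 1: the plateau.* Let $\zeta$ be the first $t$ with $\|z_t\|>b\alpha\rho^t$. For $t<\zeta\wedge t_1$ we have $\|w_t\|\le1$, so $w_t\in U$ and $\|g(w_t)\|\le1+\|z_t\|^2/2$. Conditionally on the past,
$$\mathbb E_t\|z_{t+1}\|^2\le\big(1+2\gamma+\gamma\|z_t\|^2+\gamma^2B^2\big)\|z_t\|^2\le\rho^2e^{c_t}\|z_t\|^2,$$
where $c_t=\gamma b^2\alpha^2\rho^{2t}+\gamma^2B^2$. By (10), $\sum_{t<t_1}c_t\le b^2r^2/2+\eta\le1$.

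The process $\|z_t\|^2\alpha^{-2}\rho^{-2t}\exp(-\sum_{k<t}c_k)$, stopped at $\zeta\wedge t_1$, is a nonnegative supermartingale starting at $1$. Therefore
$$\mathbb P(\zeta\le t_1)\le e/b^2\le\delta/3.$$
On the event $\zeta>t_1$, every $t\le t_1$ satisfies $\|w_t\|\le\varepsilon/2$ and $|L(w_t)-L(0)|\le\|w_t\|+\|w_t\|^2/2\le\varepsilon$.

This proves (a), and it proves (b) up to time $t_1$. From now on assume (H2) and $t_1<N$. Then $r_1:=\alpha\rho^{t_1}$ lies in $(r/2,r]$.

*Step 2: alignment.* Let $g_0=g(0)$ and $A=\mathrm{Id}+\gamma J(g_0)$, so that $\|A\|=\rho$. The vectors $e_\pm=(1,\pm g_0)$ are eigenvectors of $A$ with eigenvalues $1\pm\gamma$, and $z_0=\frac\alpha2(e_++e_-)$. Hence
$$z_{t_1}-\frac{r_1}2e_+=\frac\alpha2(1-\gamma)^{t_1}e_-+\gamma\sum_{t<t_1}A^{t_1-1-t}J(\hat g_t-g_0)z_t.$$
The first term on the right has norm at most $\alpha\le r/100$. On the event $\zeta>t_1$, we may insert $\mathbf 1\{t<\zeta\}$ in the sum. We split the resulting sum in two.

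- The part with $g(w_t)-g_0$ has norm at most $b^3r^3/4\le r/400$. This follows from $\|g(w_t)-g_0\|\le\|z_t\|^2/2$ and (10).
- The part with $\hat g_t-g(w_t)$ is a sum of martingale differences. Its second moment is at most $t_1\gamma^2B^2b^2r^2\le\eta b^2r^2$. For large $C$, its norm is at most $r/100$ with probability at least $1-\delta/3$.

On these events, $\|z_{t_1}-\frac{r_1}2e_+\|\le r_1/20$. At time $t_1$, the numbers $a$, $g_0\cdot u$ and $\|u\|$ thus all lie in $[0.45r_1,0.55r_1]$.

Put $\nu=r_1^2/10$ and $I_t=a_t^2-\|u_t\|^2$. Using $L(w)\le L(0)-g_0\cdot w+\|w\|^2/2$ and $r_1^2\le1/100$, we obtain
$$L(w_{t_1})\le L(0)-2\nu,\qquad I_{t_1}\ge-\nu,\qquad\|z_{t_1}\|^2\le1.\tag{11}$$

*Step 3: descent.* Condition on a history that satisfies (11). Let $Z=2+4\kappa S\le6\kappa S$. Let $\zeta'$ be the first $t\ge t_1$ with $L(w_t)>L(0)$ or $\|z_t\|^2>Z$, where $L=\infty$ outside its domain.

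If $L(w)\le L(0)$, a unit step along $g(w)$ stays in $U$ and gives $0\le L(w)-\|g(w)\|+\frac12$. Therefore $\|g(w)\|\le2\kappa$ on this set, and $L(0)\ge\frac12$. Convexity also gives $w\cdot g(w)\le L(0)-L(w)\le\kappa$.

With $P_t=a_t^2\,\mathrm{Id}+u_tu_t^\top$, the update yields the identities
$$\begin{aligned}
w_{t+1}-w_t&=\gamma P_t\hat g_t+\gamma^2a_t(u_t\cdot\hat g_t)\hat g_t,\\
\|z_{t+1}\|^2-\|z_t\|^2&=4\gamma\,w_t\cdot\hat g_t+\gamma^2\|J(\hat g_t)z_t\|^2,\\
I_{t+1}-I_t&=\gamma^2\big((u_t\cdot\hat g_t)^2-a_t^2\|\hat g_t\|^2\big).
\end{aligned}$$

Over the times $t_1\le t<\zeta'\wedge N$, consider $V=\sum_t\gamma^2Z^2\|\hat g_t\|^2$ and the two martingales with increments
$$\gamma\,g(w_t)^\top P_t\big(\hat g_t-g(w_t)\big)\qquad\text{and}\qquad4\gamma\,w_t\cdot\big(\hat g_t-g(w_t)\big).$$
We have $\mathbb EV\le36\kappa^2\eta$, and each martingale has total variance at most $144\kappa^4\eta$.

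Set $\omega=r^2/(320\kappa)$, so that $4\kappa\omega\le\min(\nu/2,\varepsilon L(0))$. For large $C$, the inequalities of Markov and Kolmogorov give an event of probability at least $1-\delta/3$ on which $V\le\omega$ and each martingale changes by at most $\omega$ over any interval. We work on this event.

Each step before $\zeta'\wedge N$ satisfies $\|w_{t+1}-w_t\|\le2\gamma Z\|\hat g_t\|\le1$. The segment from $w_t$ to $w_{t+1}$ therefore lies in $U$, and smoothness gives
$$L(w_{t+1})\le L(w_t)-\gamma\,g(w_t)^\top P_t\hat g_t+3\kappa\gamma^2Z^2\|\hat g_t\|^2.$$
Summing, for $t_1\le t'\le t\le\zeta'\wedge N$,
$$L(w_t)\le L(w_{t'})-\gamma\sum_{t'\le k<t}a_k^2\|g(w_k)\|^2+4\kappa\omega.\tag{12}$$
The other two identities give
$$\|z_t\|^2\le1+4\kappa S+2\omega\le Z,\qquad I_t\ge-\nu-\omega\ge-2\nu.$$
By (11) and (12), $L(w_t)\le L(0)-3\nu/2$. Neither stopping condition is met at time $\zeta'\wedge N$, so $\zeta'>N$. This proves the uniform bounds in (b).

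Finally, convexity gives $\|w_t\|\ge L(0)-L(w_t)\ge3\nu/2$. Since $\|w_t\|\le a_t^2-I_t/2$, the gate satisfies $a_t^2\ge\nu/2$ on $[t_1,N]$.

Suppose that $L(w_k)>\varepsilon L(0)$ for all $k\in[t_1,t)$. Then (H2), (11) and (12) give
$$0\le\kappa-\gamma(t-t_1)\frac{\nu}{2\kappa^2},\qquad\text{so}\qquad\gamma t\le\Lambda+1+\frac{80\kappa^3}{r^2}.$$
Take $C>1+80\kappa^3/r^2$. If $\gamma t\ge\Lambda+C$, some $t'\in[t_1,t)$ must have $L(w_{t'})\le\varepsilon L(0)$. Then (12) gives $L(w_t)\le2\varepsilon L(0)$. The three failure probabilities sum to at most $\delta$. ∎

### B.2 Proof of Theorem 1

Fix $\varepsilon$ and $\delta$, and apply Lemma 2 to each mechanism. If $\lambda_j^H>0$, use $\lambda_j^H$ as the rate parameter of the lemma. By (A1), hypothesis (H1) holds for large enough $\beta$ and $B$, independent of $\varepsilon$. Hypothesis (H2) then holds for some $\kappa$. If $\lambda_j^H=0$, use the rate parameter $1/(2s)$ and only part (a).

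In each case $\Lambda=\log(1/\alpha)+O(1)$, and a horizon $S=O(\log(1/\alpha))$ covers all $t\le T$. The conditions of the lemma therefore hold eventually.

With probability at least $1-n\delta$, each $L_j$ at time $T$ is within $O(\varepsilon)$ of $D_j^H$ if $s\lambda_j^H<1$, and within $O(\varepsilon)$ of $0$ if $s\lambda_j^H>1$. Together with (1), this proves (4).

The same estimates hold at all $t\le T$ outside $n$ windows of $O(1/\gamma)=o(T)$ steps, and the losses are bounded inside these windows. Hence $\frac1T\sum_{t<T}\mathrm{KL}(p^*\|p_t^H)$ converges in probability to $\frac1s\int_0^s\ell_H$.

To obtain (5), write $\log(p^*/p_t^H)$ as $\log(p^*/p)$ plus one log-ratio per mechanism. The first term obeys the law of large numbers. For mechanism $j$, integrate $\hat g_j$ along the segment $[0,w_j]$. When $w_j\in U$, this segment lies in $U$, so the log-ratio has conditional second moment at most $B^2\|w_j\|^2$. Stop the process when the lemma's bounds on $w_j$ first fail. The average of the centered log-ratios then has variance $O(\log^2(1/\alpha)/T)\to0$. This proves (5).

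By convexity, $D_j^H>0$ if and only if $\lambda_j^H>0$. Lemma 1 thus gives $D_k^G=0$ for $k\ne i$. By (A2), $D_i^G=\mathrm{KL}(p^*\|p)$, so $\lambda>0$ and $\ell_G$ has the stated form.

By (2), $\lambda_j^H\le\lambda$. Hence $\ell_H=\ell_G$ up to $s=1/\lambda$, and $\ell_H\ge0=\ell_G$ afterwards. This is claim 1. The equality $\|\Pi_j^Hh\|=\|h\|$ holds only if $h\in\mathcal T_j^H$, which gives claim 2. If $m$ rates are positive, (2) shows that the smallest is at most $\lambda/\sqrt m$, which gives claim 3. ∎

### B.3 Proof of Corollary 1

By (A4), there is a fixed ball around $0$ on which, for all small enough interventions,
$$\tfrac12\mathrm{Id}\preceq\nabla^2L_j\preceq2\,\mathrm{Id},\qquad\mathbb E\|\hat g_j\|^2\le2d.$$
The initial gradients have norm at most $\lambda$, which tends to $0$ with the intervention. By convexity, the sets $\{L_j\le L_j(0)\}$ then lie within distance $4\lambda$ of $0$. We may take $\beta=2$ and $B^2=2d$.

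For the target mechanism, smoothness and strong convexity give
$$\lambda^2/4\le L_i(0)=\mathrm{KL}(p^*\|p)\le\lambda^2,$$
and $\|\nabla L_i\|^2\ge L_i$ on the sublevel set. So (H2) holds with accuracy $\varepsilon'=\varepsilon/(2n)$ and $\kappa=2/\sqrt{\varepsilon'}$.

Let $C=C(\kappa,\varepsilon',\delta/(2n))$. Choose $\Lambda\geq C$, depending only on $C$ and $c$, such that
$$c(\Lambda+C+1)\le\Lambda+\tfrac12\log c-C.$$
Set
$$S=\Lambda+C+1,\qquad\alpha^2=\frac\lambda2e^{-2\Lambda},\qquad\gamma=\frac{c\lambda}{2CdS^3},\qquad T=\Big\lceil\frac{\Lambda+C}{\gamma\lambda}\Big\rceil.$$
For $\lambda\le1$ we have $T\le S/(\gamma\lambda)\le 2CS^4d/\big(c\,\mathrm{KL}(p^*\|p)\big)$.

Apply Lemma 2(b) to the target with rate $\lambda$. Its loss at time $T$ is at most $2\varepsilon'\mathrm{KL}(p^*\|p)$. Apply Lemma 2(a) with rate $c\lambda$ to the other $2n-1$ mechanisms of $G$ and $H$. Each of their losses changes by at most $\varepsilon'\lambda^2/2\le2\varepsilon'\mathrm{KL}(p^*\|p)$. A union bound and (1) finish the proof. ∎

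## C OPTIMIZATION WITHOUT GATES

We first compute the risk, and then prove Theorems 2 and 3. We work in the finite-dimensional space $\mathcal T^G+\mathcal T^H$, and extend $\Gamma$ by zero on the orthogonal complement of $\mathcal T^H$.

### C.1 The Limiting Risk

Let $\Phi$ solve $\partial_s\Phi(s,\tau)=-\Gamma(s)\Phi(s,\tau)$ with $\Phi(\tau,\tau)=\mathrm{Id}$. Define
$$\Psi(\tau)=\Phi(s,\tau)\Gamma(\tau),\qquad M=\int_0^s\Psi(\tau)\,d\tau.$$

**Lemma 3.** *After $T=\lfloor s/\sigma^2\rfloor$ steps of (6), $\sigma^{-2}\mathrm{KL}(p^*\|p_w^H)$ converges in law to a variable with mean*
$$R_H(h,s)=\tfrac12\|h-Mh\|^2+\tfrac12\int_0^s\|\Psi(\tau)\|_F^2\,d\tau.\tag{13}$$

**Proof.** Let $v_t=w^{(t)}/\sigma$ and $\Gamma_t=\Gamma(\sigma^2t)$. Let $\xi_t$ be the centered stochastic gradient at $w=0$ on sample $t$. While $v_t$ stays in a fixed ball, (A4) gives
$$v_{t+1}=v_t+\sigma^2\Gamma_t(h-v_t)+\sigma\Gamma_t\xi_t+e_t,\tag{14}$$
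where $e_t$ has conditional mean $O(\sigma^3)$ and conditional second moment $O(\sigma^4)$. By Kolmogorov's inequality, the partial sums of $e_t$ are uniformly $O(\sigma)$ in probability, up to time $T$ or the exit from the ball.

Let $\tilde v_t$ follow (14) without $e_t$. By Grönwall's inequality, $v_t-\tilde v_t\to0$ uniformly in probability up to the same time. The same two inequalities show that $\max_{t\le T}\|\tilde v_t\|$ is tight. Taking the ball large therefore makes an exit unlikely, and $v_T-\tilde v_T\to0$ in probability.

Now
$$\tilde v_T=\sum_{t<T}\Psi_t(\sigma^2h+\sigma\xi_t),\qquad\Psi_t=(\mathrm{Id}-\sigma^2\Gamma_{T-1})\cdots(\mathrm{Id}-\sigma^2\Gamma_{t+1})\Gamma_t.$$
By convergence of the Euler scheme, $\Psi_t-\Psi(\sigma^2t)\to0$ uniformly. The $\xi_t$ are independent with bounded third moments, and their covariance tends to the identity on $\mathcal T^H$. By Lyapunov's central limit theorem, $v_T$ converges in law to $\mathcal N(Mh,\int_0^s\Psi\Psi^\top)$. Finally, (A4) gives $\sigma^{-2}\mathrm{KL}(p^*\|p_w^H)-\frac12\|h-v_T\|^2\to0$ in probability. ∎

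### C.2 Proof of Theorem 2

By (13), each risk is a quadratic form in $h$ plus a constant. On the unit sphere we can therefore write $R_H(h,s)-R_G(h,s)=\langle h,\Delta h\rangle$ for a symmetric matrix $\Delta$.

Compute $\operatorname{tr}\Delta$ in an orthonormal basis adapted to the spaces $\mathcal T_k^G$. Every term is nonnegative. In a basis adapted to the spaces $\mathcal T_j^H$, every term is nonpositive. So the trace is zero and all these terms vanish. Each unit vector in the statement belongs to such a basis. ∎

### C.3 Proof of Theorem 3

By (13) and the Cauchy–Schwarz inequality,
$$2\,\mathbb E R_H(h,s)\ \ge\ \mathcal J(M):=\operatorname{tr}\big[(\mathrm{Id}-M)\Sigma(\mathrm{Id}-M)^\top\big]+\frac{\|M\|_F^2}{s},\tag{15}$$
with equality when $\Psi$ is constant.

The quadratic $\mathcal J$ is strictly convex. Over all matrices, its unique minimizer is $M^*=s\Sigma(\mathrm{Id}+s\Sigma)^{-1}$. Its minimum is $\operatorname{tr}f_s(\Sigma)$, where $f_s(x)=x/(1+sx)$. This lower bound also applies to schedules that couple mechanisms.

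A schedule with one block per mechanism gives $M=\sum_j\Pi_j^HM\Pi_j^H$. For such matrices, $\mathcal J$ separates into one problem of the same form per block, with second moment $\Sigma_j=\Pi_j^H\Sigma\Pi_j^H$.

The schedule $\Gamma_j(\tau)=\Sigma_j(\mathrm{Id}+\tau\Sigma_j)^{-1}$ has $\Phi_j(s,\tau)=(\mathrm{Id}+s\Sigma_j)^{-1}(\mathrm{Id}+\tau\Sigma_j)$. Its kernel $\Psi_j=\Sigma_j(\mathrm{Id}+s\Sigma_j)^{-1}$ is constant, and it attains the minimum in block $j$. Hence
$$2R_H^*(s)=\sum_j\operatorname{tr}f_s(\Sigma_j)+\operatorname{tr}\Big[\Big(\mathrm{Id}-\sum_j\Pi_j^H\Big)\Sigma\Big].\tag{16}$$

This equals $\operatorname{tr}f_s(\Sigma)$ if and only if $M^*$ has the block form of $H$. Each of $M^*$ and $\Sigma$ is a matrix function of the other that vanishes at $0$. The condition is therefore $\Sigma=\sum_j\Sigma_j$. By (7), it holds for $H=G$.

If $\mathcal T^G\subseteq\mathcal T^H$, the last term of (16) vanishes. The matrices $\Sigma^{1/2}\Pi_j^H\Sigma^{1/2}$ sum to $\Sigma$, and each has the same nonzero eigenvalues as $\Sigma_j$. Since $A\mapsto\operatorname{tr}f_s(A)$ is concave on positive semidefinite matrices,
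$$2R_H^*(s)\le n\operatorname{tr}f_s(\Sigma/n)=\operatorname{tr}f_{s/n}(\Sigma)=2R_G^*(s/n).\qquad∎$$

## D CATEGORICAL ANALYSIS

**Assumptions.** The softmax loss is convex and globally smooth, and its stochastic gradients are bounded. Its Fisher information is invertible on mean-zero logits because $p>0$.

For a parent configuration $v$, the gradient in the logits is $p^*(v)\big(p_{\theta_j}(\cdot\mid v)-p^*(\cdot\mid v)\big)$. If the gradient tends to zero, the conditionals converge to $p^*(\cdot\mid v)$ whenever $p^*(v)>0$, so $L_j\to0$. This gives (A1).

Positive tables approximate every table, which gives (A2). The scores of a full table span $\mathcal H_j^H$, so $\mathcal T_i^G=\mathcal H_i^G$ and (A3) holds. Expectations are finite sums of smooth functions, and Taylor's formula gives (A4).

**Proof of Proposition 2.** The function $p^*/p-1$ lies in $\mathcal H_i^G$ and represents $f\mapsto\mathbb E_{p^*}f$ there. It is therefore $h$.

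For any set $P$ of variables, $\mathbb E_p[h\mid X_P]=p_P^*/p_P-1$, which has squared norm $\chi^2(p_P^*\|p_P)$. The projector $\Pi_j^H$ is a difference of two nested conditional expectations, so the formula follows from Pythagoras' theorem.

Finally, $h\in\mathcal H_j^H$ exactly when $p^*$ arises from $p$ by multiplying mechanism $j$ of $H$ by $1+h$. In that case $\lambda_j^H=\lambda$ and $D_j^H=\mathrm{KL}(p^*\|p)$, so the curves coincide. Otherwise they differ by Theorem 1. ∎

**Revealing Directions.** For a hard intervention $q>0$, the function $h=q(x_i)/p(x_i\mid x_{\mathrm{pa}_G(i)})-1$ depends on every parent on which the reference mechanism depends. Moreover $\mathbb E_p[h\mid X_i]=q/p_i-1$.

In general, the directions that are not revealing form a finite union of subspaces. Each is proper. Indeed, $f=Q_i\mathbf 1\{X_i=1\}$ satisfies $\langle f,\mathbf 1\{X_i=1\}\rangle=\|f\|^2>0$, so $\mathbb E_p[f\mid X_i]\ne0$. For a parent $k$, the function $f\,\mathbf 1\{X_k=1\}$ lies in $\mathcal T_i^G$ and depends on $x_k$.

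## E NORMAL ANALYSIS

**Assumptions.** In Cholesky parameters, the loss of a mechanism is, up to a constant,
$$\tfrac12\,\mathbb E_{p^*}\|C^\top X_j-WX_{\mathrm{pa}_H(j)}-c\|^2-\sum_k\log C_{kk},$$
where $C$ is lower triangular with a positive diagonal. The quadratic part is positive definite in $(C,W,c)$, because $p^*$ is nondegenerate. The loss is therefore smooth and strictly convex, with compact sublevel sets inside its domain.

Stochastic gradients are quadratic polynomials in the data, with coefficients smooth in the parameters. This gives (A1), and (A4) follows from Taylor's formula. Assumption (A2) holds because $p^*$ belongs to the causal family.

The space $\mathcal T_j^H$ consists of all polynomials of degree at most two in $\mathcal H_j^H$. Normal conditional expectations preserve polynomials of degree at most two, so (A3) holds. In fact, (9) holds for every centered quadratic polynomial.

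**Proof of Proposition 3.** Change coordinates so that the conditional covariance of $X_i$ is the identity. Let $\mu$ be its conditional mean given the parents, and let $\xi=X_i-\mu$. The elements of $\mathcal T_i^G$ are
$$f=\xi\cdot\varphi+\xi^\top E\xi-\operatorname{tr}E,$$
with $\varphi$ affine in the parents and $E$ symmetric. The inner product of two such elements is $\mathbb E_p[\varphi\cdot\varphi']+2\operatorname{tr}(EE')$.

Let $m$ be the mean of $X_i$ after the hard intervention, and let $\Omega=\mathbb E_{p^*}[\xi\xi^\top]\succ0$. Then
$$\mathbb E_{p^*}f=\mathbb E_p[(m-\mu)\cdot\varphi]+\operatorname{tr}\big[E(\Omega-\mathrm{Id})\big].$$
It follows that
$$h=\xi\cdot(m-\mu)+\tfrac12\xi^\top(\Omega-\mathrm{Id})\xi-\tfrac12\operatorname{tr}(\Omega-\mathrm{Id}).$$

Hold $x_i$ fixed, and move one parent in a direction that changes $\mu$ at rate $v\ne0$. The derivative of $h$ is $-v\cdot(m-\mu)-v^\top\Omega\xi$. It is not identically zero, since $\Omega v\ne0$. Thus $h$ depends on every parent.

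If $\mathbb E_p[h\mid X_i]=0$, then (9) shows that the first two moments of $X_i$ are unchanged. Its normal marginal law is then unchanged, contrary to the hypothesis. ∎

Finally, almost every direction is revealing, by the subspace argument of Appendix D. The first coordinate $\xi_1$ is correlated with $X_i$, and its product with a coordinate of any parent depends on that parent.
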